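\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\off}{\mathsf{offset}}
\newcommand{\val}{\mathsf{val}}

\title{Objective Improvement Is Exponential in the Worst Case\\ for Every Pivoting Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective improvement solves a discounted payoff game by moving between the corners of a fixed polyhedron while updating a linear objective. Its inventors asked for bounds on particular pivoting rules, and whether the method has an inner point version. We show that no pivoting rule makes it polynomial. There are games with $n$ vertices and discount factor $1-1/n$, and initial strategies for them, from which every combination of basis changes, linear programming calls, and local, global and non-local updates needs $2^{\Omega(n)}$ objectives. For a uniform discount factor $1-1/H$ with $n^{\Omega(1)}\le H\le 2^n$, we determine the optimal worst-case number of objectives up to a constant in the exponent, provided that terms of the objective may be halved. For every fixed discount factor in $(0,1)$, the greedy all-switch algorithm needs $n^{\Omega(\log n)}$ linear programs in the worst case, however it breaks ties. Finally, with suitable edge-dependent discount factors, an exponential bound holds for random edge weights, for every rule, and also for methods that descend through the interior of the polyhedron.
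\end{abstract}

\section{Introduction}

In a discounted payoff game, two players move a token through a finite weighted graph. One wants to maximise the discounted sum of the weights, and the other wants to minimise it. Parity and mean-payoff games reduce to these games (see~\cite{ZP96}), which makes them a common target in verification and synthesis. A recent search procedure of OpenAI solves them in polynomial time; see~\cite{ACIT26,Com26}. The exponents involved are very large, so it remains important to know whether the simple methods that work well in practice can be made efficient.

The best studied of these is strategy improvement. It is strongly polynomial for every fixed discount factor~\cite{HMZ13}. In general, it has superpolynomial lower bounds for individual switching rules~\cite{Fri09,Mei26,QY26} and for some classes of rules~\cite{DLMM25}. No such bound can hold for all rules, because an improving sequence of linear length always exists.

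Dell'Erba, Dumas and Schewe~\cite{DDS26} proposed a symmetric alternative, \emph{objective improvement}. Every edge contributes one inequation, and these inequations never change. A strategy for both players selects one inequation per vertex, and the objective is to minimise the sum of their offsets. The method alternates between improving the solution and improving the objective. On random games with discount factor $0.9$, it needed fewer linear programs than strategy improvement unless the outdegree was very small. The only bound in~\cite{DDS26} is the number of strategies. The authors ask for bounds for various pivoting rules in worst-case, average or smoothed analysis, and whether an inner point version could lead to tractability.

We show that the obstacle to efficiency is the objective itself. There are games in which every way of decreasing it is exponentially long, even for a rule that knows the solution. Our results are as follows, where $n$ is the number of vertices and $H=1/(1-\lambda)$ for a uniform discount factor~$\lambda$.

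\begin{enumerate}
\item \emph{Every rule.} From a suitable initial strategy, every combination of the updates proposed in~\cite{DDS26} needs $2^{\Omega(n)}$ objectives, already for $H=n$. For fixed $H$, it needs $n^{\Omega(H\log H)}$ objectives, where the exponent is asymptotic in $H$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item \emph{Every discount factor.} For each fixed $\lambda\in(0,1)$, the greedy algorithm implemented in~\cite{DDS26} needs $n^{\Omega(\log n)}$ linear programs in the worst case (Theorem~\ref{thm:greedy}).
\item \emph{Random weights and inner points.} On suitable graphs with edge-dependent discount factors, the exponential bound holds for all but an exponentially small fraction of the weight functions into $[0,1]$. It also holds for paths through the interior, even if the objective may rise by an exponential factor. A bound of $2^{\Omega(\sqrt n)}$ holds from a random initial strategy (Theorem~\ref{thm:random} and Corollary~\ref{cor:random}).
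\item \emph{A matching rule.} For uniform discount factors, a simple symmetric rule that halves one term of the objective needs $n^{O(H\log(nH))}$ linear programs. Our lower bound covers such rules, and the two bounds have the same exponent, up to a constant, for $n^{\Omega(1)}\le H\le2^n$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}).
\end{enumerate}

The closest earlier lower bounds are those of Fearnley, Jurdzi\'nski and Savani~\cite{FJS09} for Lemke's algorithm and the Cottle--Dantzig algorithm, with a particular covering vector and vertex order, and that of van Dijk, Loho and Maat~\cite{vDLM23} for symmetric strategy improvement with any improvement rule. Our games develop the ladders of~\cite{FJS09}, which go back to~\cite{BV07}. Composing folds to obtain many linear pieces is also familiar from neural networks~\cite{MPCB14}. A long parametric path is therefore not new. What we add is that objective improvement, which optimises over the whole polyhedron, cannot leave this path.

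The polyhedron was used earlier by Kozachinskiy~\cite{Koz21}, whose geometric shifts and lexicographic counting we adapt for the upper bound. The greedy form of objective improvement is a relative of Mangasarian's successive linearisation~\cite{Man97}.

\subsection*{Organisation of the Paper}
Section~\ref{sec:prelim} defines the games and the runs that we bound, and Section~\ref{sec:outline} explains the idea on a small example. Sections~\ref{sec:general} to~\ref{sec:upper} prove the four results in the order above. Section~\ref{sec:discussion} discusses their limits.

\section{Preliminaries}\label{sec:prelim}

A \emph{discounted payoff game} $(V_{\min},V_{\max},E,w,\lambda)$ is a directed graph without sinks on $V=V_{\min}\uplus V_{\max}$, with a weight $w_e\in\mathbb R$ and a discount factor $\lambda_e\in(0,1)$ for each edge. We write $n=|V|$ and $m=|E|$. The \emph{value} $\val$ is the unique valuation for which $\val(v)$ is the maximum (if $v\in V_{\max}$) or the minimum (if $v\in V_{\min}$) of $w_e+\lambda_e\val(v')$ over the edges $e=(v,v')$.

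We use the terminology of~\cite{DDS26}. For $x\in\mathbb R^V$ and $e=(v,v')$, let
\[
\off(x,e)=\begin{cases}x(v)-w_e-\lambda_ex(v')&\text{if }v\in V_{\max},\\ w_e+\lambda_ex(v')-x(v)&\text{if }v\in V_{\min}.\end{cases}
\]
A \emph{solution} is a valuation whose offsets are all non-negative. The solutions form a polyhedron $P$. An edge is \emph{sharp} if its offset is $0$, and a \emph{corner} is a solution whose sharp inequations have rank $n$. A \emph{joint strategy} $\sigma$, or strategy for short, selects one outgoing edge at every vertex. We also treat $\sigma$ as a set of edges. Its objective is
\[
f_\sigma(x)=\sum_{e\in\sigma}\off(x,e).
\]
A solution equals $\val$ if, and only if, every vertex has a sharp edge.

\subsection{Runs of Objective Improvement}

The method starts by minimising $f_{\sigma_0}$ over $P$ for an initial strategy $\sigma_0$. Section~5 of~\cite{DDS26} then offers the following updates of the current pair $(x,\sigma)$.
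\begin{itemize}
\item Keep $\sigma$ and move to a corner that is no worse, by a basis change or by solving the linear program.
\item Keep $x$ and move to a strategy that is no worse at $x$. This includes local improvements, global improvements in which some offsets grow, and non-local updates along stale edges, which leave the offsets unchanged.
\item Move to a neighbouring corner $x'$ and to any $\sigma'$ with $f_{\sigma'}(x')<f_\sigma(x)$.
\end{itemize}
A \emph{pivoting rule} is any way of choosing among these updates. (The abstract scheme in Section~4 of~\cite{DDS26} accepts any better strategy, including an optimal one. A lower bound must therefore refer to the updates by which better strategies are found.)

We allow more than this. For $\rho\ge1$ and \emph{coefficients} $\alpha\in[1/\rho,1]^E$, let $f^\alpha_\sigma(x)=\sum_{e\in\sigma}\alpha_e\off(x,e)$. Such coefficients occur in the conference version~\cite{DDS23}. Two corners are \emph{$k$-close} if the inequations that are sharp at both have rank at least $n-k$. This holds for corners that are at most $k$ basis changes apart.

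\begin{defi}[Run]
A \emph{$(\rho,k)$-run} from $\sigma_0$ is a finite sequence of pairs $(x,\sigma)$ of a corner and a strategy, with the following properties.
\begin{enumerate}
\item It starts with $(x_0,\sigma_0)$, where $x_0$ minimises some $f^\alpha_{\sigma_0}$ over $P$, and its last corner is $\val$.
\item In every step from $(x,\sigma)$ to $(x',\sigma')$, we have $\sigma'=\sigma$, or $x$ and $x'$ are $k$-close.
\item For every such step, there are coefficients $\alpha$ with $f^\alpha_{\sigma'}(x')\le f^\alpha_\sigma(x)$. They may differ from step to step.
\end{enumerate}
The \emph{length} of a run is the number of different strategies in it.
\end{defi}

Every terminating execution of a pivoting rule is a $(1,1)$-run. Its length does not count the work spent on linear programs.

\section{Outline and Motivation Example}\label{sec:outline}

Take two maximiser vertices $s$ and $g$, each with only a self-loop of weight $0$. Their inequations are $x(s)\ge0$ and $x(g)\ge0$. Fix $x(g)=0$ and write $t=x(s)$. The self-loop of $s$ contributes $(1-\lambda)t$ to every objective, so every objective gains from lowering $t$, but only at the small rate $1-\lambda$.

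Now add a maximiser vertex $u$, with an edge of weight $-\lambda q$ to $s$, where $q>0$, and an edge of weight $0$ to $g$. If $\sigma$ selects the edge to $s$, then the least value of $f_\sigma$ for a given $t$ is
\[
(1-\lambda)t+\lambda\max\{q-t,0\}.
\]
For $\lambda>1/2$, the linear program stops at $t=q$, where $u$ is indifferent. The strategy has to change before $t$ can fall further. We think of $q$ as a wall.

With several layers of vertices, we can place exponentially many walls between the initial value of $t$ and $0$. We then have to exclude two ways around them. A run might convert its gains into offsets and spend these later on switching many vertices early. Integrality of the corners prevents this, as the smallest positive offset costs more than one step gains. A run might also find a neighbouring corner that lies many walls ahead. We prevent this by interleaving the walls of independent subgames.

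\subsection{Comparison with Strategy Improvement}

All our lower bound games are acyclic apart from the two self-loops. Strategy improvement evaluates strategies, so it finds the values of $s$ and $g$ at once. Objective improvement has to move them there while it keeps the other offsets small. It thereby solves the rest of the game for all intermediate values of $t$.

\section{A Lower Bound for Every Rule}\label{sec:general}

\subsection{Graded Games}

A \emph{graded game} has a uniform discount factor $\lambda$, the vertices $s$ and $g$ from above on level $0$, and further \emph{inner} vertices $v$ on levels $\ell(v)\ge1$. The inner vertices are partitioned into \emph{circuits}. An \emph{inner edge} is an edge from an inner vertex. It goes down by exactly one level, to a vertex of the same circuit or to $s$ or $g$.

For an inner edge $e=(v,v')$, we write $w_e=\lambda^{\ell(v)}\hat w_e$ and call $\hat w_e$ its \emph{reduced weight}. In the coordinates $y(v)=x(v)/\lambda^{\ell(v)}$, we have
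\[
\off(x,e)=\lambda^{\ell(v)}o(x,e),\qquad\text{where } o(x,e)=\pm\bigl(y(v)-\hat w_e-y(v')\bigr)
\]
and the sign is that of the owner of $v$. We call $t(x)=x(s)-x(g)$ the \emph{parameter} of $x$. We write $O_\sigma(x)$ for the sum of $o(x,e)$ over the inner edges of $\sigma$.

Given the values of $s$ and $g$, the \emph{evaluation} assigns values to the inner vertices level by level, using a best edge for the owner of each vertex. Which edges are best depends only on the parameter. A strategy \emph{fits} a circuit at $t$ if all its edges in that circuit are best for the parameter $t$.

Suppose that we instead assign the values by following $\sigma$. Then every $y(v)$ is a constant plus $x(s)$ or $x(g)$. Hence $o(\cdot,e)$ becomes an affine function $\phi^\sigma_e(t)$ of the parameter, with slope $-1$, $0$ or $1$. The strategy fits a circuit at $t$ if, and only if, $\phi^\sigma_e(t)\ge0$ for all edges of the circuit. These $t$ form a closed interval. Let $I_\sigma$ be the interval on which $\sigma$ fits all circuits.

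The following error bound is in the spirit of Hoffman's~\cite{Hof52}.

\begin{lem}\label{lem:error}
Let $x$ be a solution, $\sigma$ a strategy, and $e=(v,v')$ an inner edge. Let $S$ consist of $v$ and the vertices of its circuit on lower levels. Then
\[
-\phi^\sigma_e(t(x))\le\sum_{u\in S}o\bigl(x,(u,\sigma(u))\bigr).
\]
In particular, if $I_\sigma\neq\emptyset$, then the distance of $t(x)$ from $I_\sigma$ is at most $O_\sigma(x)$.
\end{lem}

\begin{proof}
Let $y^\sigma$ be obtained by following $\sigma$, with the same values at $s$ and $g$ as $x$. At every vertex, $y-y^\sigma$ is the sum of the terms $\pm o(x,(u,\sigma(u)))$ along the $\sigma$-path to level $0$. Each sign depends only on the owner of $u$. When we subtract the sums for $v$ and $v'$, the common terms cancel. Thus $o(x,e)-\phi^\sigma_e(t(x))$ is at most the stated sum, and $o(x,e)\ge0$ gives the first claim.

If $t(x)$ lies below the left end $l$ of $I_\sigma$, we apply this to an edge with $\phi^\sigma_e(t)=t-l$. The right end is symmetric.
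\end{proof}

\begin{lem}\label{lem:integral}
If all reduced weights are integers, then $t(x)$ and all $o(x,e)$ are integers at every corner $x$. If also $t(x)>0$, then $x(g)=0$.
\end{lem}

\begin{proof}
Consider the undirected graph of sharp edges. Each of its components contains a sharp self-loop, since otherwise adding a constant to $y$ on that component would preserve all sharp inequations. We have $y=0$ at a sharp self-loop, and $y$ changes by an integer along every sharp edge. So $y$ is integral. If $t(x)>0$, then $x(s)>0$, and the sharp self-loop must be that of $g$.
\end{proof}

\subsection{Circuits with Many Walls}

Fix positive integers $h$, $r$ and $k$. Put $N=(2h)^r$, $T=2k(N-1)$, and $p_i=k(2h)^{r-i}$ for $0\le i\le r$. For $\beta\in\{0,\dots,2k-1\}$, the circuit $C_\beta$ has stages $i=1,\dots,r$. With $a_0=s$ and $b_0=g$, stage $i$ consists of the following vertices.
\begin{itemize}
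\item On level $2i-1$, there are a maximiser vertex $u_{i,j}$ and a minimiser vertex $v_{i,j}$ for each $1\le j\le h$. Both have an edge to $a_{i-1}$ of reduced weight $-(2j-1)p_i$, and an edge to $b_{i-1}$ of reduced weight $(2j-1)p_i$.
\item On level $2i$, a minimiser vertex $a_i$ has edges to all $u_{i,j}$, and a maximiser vertex $b_i$ has edges to all $v_{i,j}$. These edges have weight $0$.
\end{itemize}
Finally, we add $\beta$ to the reduced weights of the edges from $C_\beta$ to $s$. The game $\mathcal G_{h,r,k}$ consists of $s$, $g$ and these $2k$ circuits. It has $2+4kr(h+1)$ vertices. The strategy $\sigma_0$ selects the edges $(u_{i,j},a_{i-1})$, $(v_{i,j},b_{i-1})$, $(a_i,u_{i,h})$ and $(b_i,v_{i,h})$ in every circuit.

The \emph{walls} of $C_\beta$ are the numbers $2kj-\beta$ with $1\le j\le N-1$. Every integer in $[1,T]$ is a wall of some circuit.

\begin{lem}\label{lem:walls}
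The following hold for every circuit $C_\beta$.
\begin{enumerate}
\item If $t+\beta\notin2k\mathbb Z$, then every vertex of $C_\beta$ has a unique best edge at $t$.
\item No strategy fits $C_\beta$ both strictly below and strictly above one of its walls.
\item The strategy $\sigma_0$ fits $C_\beta$ at all $t\ge T$.
\end{enumerate}
Consequently, $I_{\sigma_0}=[T,\infty)$.
\end{lem}

\begin{proof}
Write $x(s)+\beta=c+z_0$ and $x(g)=c-z_0$, so that $z_0=(t+\beta)/2$. By induction on $i$, the evaluation gives $u_{i,j}$ and $v_{i,j}$ the $y$-values $c\pm|z_{i-1}-(2j-1)p_i|$, and it gives $a_i$ and $b_i$ the $y$-values $c\pm z_i$, where
\[
z_i=\min_{1\le j\le h}|z_{i-1}-(2j-1)p_i|.
\]

(1) A tie in stage $i$ requires $z_{i-1}\in p_i\mathbb Z\subseteq k\mathbb Z$. As $z_i\equiv\pm z_{i-1}\pmod k$, it requires $z_0\in k\mathbb Z$.

(2) Stage $i$ maps $[0,p_{i-1}]$ into $[0,p_i]$. So $z_r\in[0,k]$ whenever $z_0\in[0,kN]$. Between consecutive multiples of $k$, the value $z_r$ is affine in $z_0$ with slope $\pm1$. The slope must therefore change sign at $z_0=k,2k,\dots,(N-1)k$, that is, at every wall. On an interval where one strategy fits, however, $2z_r=y(a_r)-y(b_r)$ is affine in $t$.

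(3) For $t\ge T$, we have $z_0\ge p_0-k$. If $z_{i-1}\ge p_{i-1}-k$, then $z_{i-1}\ge(2h-1)p_i$. Hence the edges of $\sigma_0$ in stage $i$ are best, and $z_i=z_{i-1}-(2h-1)p_i\ge p_i-k$.

The last claim follows from (2) and (3), because $T$ is a wall.
\end{proof}

\subsection{Every Run Follows the Walls}

We assume in this subsection that
\begin{equation}\label{eq:cond}
2k\rho(1-\lambda)<\lambda^{2r}.
\end{equation}
We call a pair $(x,\sigma)$ \emph{clean} if $O_\sigma(x)=0$. In this case, $x$ is an evaluation and $t(x)\in I_\sigma$.

\begin{obs}\label{obs:budget}
Let $(x,\sigma)$ be clean with $x(g)=0$, and let $x'$ be a solution with $f^\alpha_{\sigma'}(x')\le f^\alpha_\sigma(x)$. Then $t(x')\le t(x)$. Moreover, $(x',\sigma')$ is clean or $2k\,O_{\sigma'}(x')<t(x)-t(x')$.
\end{obs}

\begin{proof}
Let $\alpha_s\le1$ be the coefficient of the self-loop of $s$. We have $f^\alpha_\sigma(x)=\alpha_s(1-\lambda)t(x)$. Since $x'(s)\ge t(x')$, we also have
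\[
f^\alpha_{\sigma'}(x')\ge\alpha_s(1-\lambda)t(x')+\lambda^{2r}O_{\sigma'}(x')/\rho .
\]
Both claims follow, the second by~\eqref{eq:cond}.
\end{proof}

\begin{lem}\label{lem:step}
Let a $(\rho,k)$-run on $\mathcal G_{h,r,k}$ step from a clean pair $(x,\sigma)$ with $2k\le t(x)\le T$ to $(x',\sigma')$. Then $(x',\sigma')$ is clean, and $0\le t(x)-t(x')\le2k-1$.
\end{lem}

\begin{proof}
Write $t=t(x)$, $t'=t(x')$ and $O'=O_{\sigma'}(x')$. By Lemma~\ref{lem:integral}, these are integers and $x(g)=0$. So Observation~\ref{obs:budget} applies. It settles the case $t'=t$, and we may assume $t'<t$.

Suppose first that $\sigma'=\sigma$. As $t\in I_\sigma$ and $t-1$ is a wall, $I_\sigma$ has no element below $t-1$. Lemma~\ref{lem:error} gives $t-t'\le1+O'$. If $O'\ge1$, then $2kO'<t-t'\le2O'$, which is impossible. Hence $O'=0$ and $t-t'\le1$.

Suppose now that $x$ and $x'$ are $k$-close. Let $Z$ be the space of directions, in the coordinates $y$, that preserve all inequations that are sharp at both corners. Then $\dim Z\le k$. The direction $y'-y$ lies in $Z$ and changes the parameter.

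By Lemma~\ref{lem:walls}(1), there are $2k-1$ circuits in which exactly the edges of $\sigma$ are sharp at $x$. Assume that each of them has an edge $(v,\sigma(v))$ that is not sharp at $x'$. Consider the set of vertices whose $\sigma$-path contains $v$. The only edge that is sharp at $x$ and has exactly one end in this set is $(v,\sigma(v))$. So the indicator vector of the set lies in $Z$. These $2k-1$ vectors have disjoint supports and do not change the parameter. Together with $y'-y$, they give $\dim Z\ge2k$, a contradiction.

Thus, in one of these circuits, all edges of $\sigma$ are sharp at $x'$, and $\sigma$ fits it at both $t$ and $t'$. As $2k\le t\le T$, this circuit has a wall in $[t-2k+1,t-1]$. Lemma~\ref{lem:walls}(2) gives $t-t'\le2k-1$. Observation~\ref{obs:budget} now gives $O'<1$, and hence $O'=0$.
\end{proof}

\begin{thm}\label{thm:main}
If $2k\rho(1-\lambda)<\lambda^{2r}$, then every $(\rho,k)$-run on $\mathcal G_{h,r,k}$ from $\sigma_0$ has length at least $(2h)^r-1$.
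\end{thm}

\begin{proof}
We compare the first corner $x_0$ with the evaluation for $x(s)=T$ and $x(g)=0$, which is a solution and is clean for $\sigma_0$. Lemma~\ref{lem:error} gives $T-t(x_0)\le O_{\sigma_0}(x_0)$. By Observation~\ref{obs:budget}, $(x_0,\sigma_0)$ is therefore clean and $t(x_0)=T$. The run ends with parameter $0$.

For $1\le j\le N-1$, consider the first pair whose parameter is at most $2kj$. By Lemma~\ref{lem:step} and induction, it is clean and its parameter lies in $[2kj-2k+2,\,2kj]$. A wall lies strictly between any two of these $N-1$ intervals. By Lemma~\ref{lem:walls}(2), the $N-1$ strategies are different.
\end{proof}

\begin{cor}\label{cor:main}
The following hold for every pivoting rule.
\begin{enumerate}
\item For $n=8r+2$, there is a game with $n$ vertices, outdegree at most two and discount factor $1-1/n$, on which the rule needs at least $2^r-1$ objectives from $\sigma_0$.
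\item For fixed $\lambda$ and $r$ with $\lambda^{2r}>2(1-\lambda)$, the rule needs $\Omega(n^r)$ objectives in the worst case. The largest such $r$ is $\Theta(H\log H)$ as $\lambda\to1$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $k=\rho=1$. For (1), take $h=1$ and note that $\lambda^{2r}\ge1-2r/n>3/4$. For (2), let $h$ grow.
\end{proof}

The weights in (1) have polynomially many bits, and value iteration solves these games in linearly many rounds. Part (2) gives $\Omega(n^7)$ for $\lambda=0.9$. It also excludes every bound of the form $c(\lambda)\,n^{O(1)}$.

In~\cite{DDS26}, small noise is added to the weights to remove degeneracy. This does not help.

\begin{obs}\label{obs:noise}
Theorem~\ref{thm:main} remains true after every sufficiently small change of the weights.
\end{obs}

\begin{proof}
There are finitely many bases. For a small enough change, every non-zero offset at the valuation of a basis keeps its sign. So each new corner can be mapped, via any of its bases, to an old corner at which at least the same edges are sharp. This map preserves $k$-closeness, optimality for an objective, and being the value. If a step increases the old objective for all coefficients, then by compactness it increases the new one as well. Hence the map sends runs to runs.
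\end{proof}

\section{Greedy Updates with a Fixed Discount Factor}\label{sec:greedy}

The implementation in~\cite{DDS26} solves each linear program to optimality. It then applies all best local improvements or, if there are none, tries stale edges. In both cases, the new strategy selects an edge of least offset at every vertex. We call an algorithm \emph{greedy} if it alternates between minimising $f_\sigma$ and choosing such a strategy, with ties broken in any way.

If $\lambda$ is fixed, a deep circuit is too weak to stop the linear program. We compensate by using many copies of it.

\begin{thm}\label{thm:greedy}
For every fixed $\lambda\in(0,1)$ and all large $n$, there is a game with at most $n$ vertices and discount factor $\lambda$, and an initial strategy, from which every greedy algorithm solves $n^{\Omega(\log n)}$ linear programs.
\end{thm}

\begin{proof}
Let $r=\lfloor\ln n/(4\ln(1/\lambda))\rfloor$, $h=\lfloor n^{1/3}\rfloor$ and $k=1$. Let $C$ be the circuit $C_0$ with $5^{-j}/2$ added to the reduced weight of its $j$-th edge, for every $j\ge1$. The game consists of $s$, $g$ and $K=\lceil\lambda^{-2r}\rceil\le\lceil\sqrt n\rceil$ copies of $C$. It has at most $n$ vertices for large $n$.

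\emph{Ties are simple.} No non-trivial combination of the reduced weights of $C$ with coefficients in $\{-2,\dots,2\}$ is zero, since its perturbation is non-zero and has absolute value below $1$. For a strategy $\tau$ on $C$ and $e\notin\tau$, the constant term of $\phi^\tau_e$ is $\pm\hat w_e$ plus a $\{0,\pm1\}$-combination of reduced weights of $\tau$. So no such function is identically zero, and no two of them have a common root.

Call $t$ a \emph{breakpoint} if some vertex of $C$ has two best edges at $t$. There are thus finitely many breakpoints. At each of them exactly two strategies fit, and they differ at one vertex.

\emph{There are many breakpoints.} Before the perturbation, $y(a_r)-y(b_r)$ has second difference $\pm2$ at the parameters $2j-1$, $2j$, $2j+1$, for $1\le j\le N-1$. The perturbation changes this function by at most $1/4$. So each interval $(2j-1,2j+1)$ still contains a breakpoint. Let $t_1>\dots>t_L$ be the positive breakpoints, where $L\ge N-1$. We start from the strategy that fits all copies above $t_1$.

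\emph{One linear program.} Suppose that $\sigma$ fits all copies at some $t>t_L$, and let $t^-$ be the largest breakpoint below $t$. We claim that every minimiser of $f_\sigma$ is an evaluation with a parameter in $[t^-,t]$.

One strategy $\tau$ fits $C$ throughout $[t^-,t]$, and it has an edge $e$ of $C$ with $\phi^\tau_e(t')=t'-t^-$. If $t$ is a breakpoint, a second strategy $\tau^+$ fits at $t$. It differs from $\tau$ at one vertex $v$, and $\phi^{\tau^+}_{(v,\tau(v))}(t')=t'-t$. Let $\sigma$ use $\tau^+$ in $K^+$ copies and $\tau$ in the others; if $t$ is not a breakpoint, then $K^+=0$. By Lemma~\ref{lem:error}, every solution $x'$ with parameter $t'$ satisfies
\[
f_\sigma(x')\ge(1-\lambda)t'+K^+\lambda^{\ell(v)}\max\{t-t',0\}+(K-K^+)\lambda^{2r}\max\{t^--t',0\}.
\]
The right side is strictly increasing above $t$. It is strictly decreasing below $t^-$, because $K\lambda^{2r}>1-\lambda$. For $t'\in[t^-,t]$, it is attained by the evaluation with $x'(g)=0$. Hence a minimiser has $t'\in[t^-,t]$ and meets the bound in each copy.

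In a copy with $\tau$, all selected edges are then sharp. In a copy with $\tau^+$, the other vertices in the sum of Lemma~\ref{lem:error} lie on lower levels than $v$, so their terms have strictly larger factors in $f_\sigma$. Equality thus forces $o(x',(v,\tau^+(v)))=t-t'$, with all other selected edges sharp. In both cases, the selected edges have the same offsets as in the evaluation. These offsets determine the inner values, which proves the claim.

At an evaluation, a greedy strategy fits all copies. By induction, the parameter after $j\le L$ linear programs is at least $t_j>0$. So more than $N-1=n^{\Omega(\log n)}$ linear programs are needed.
\end{proof}

\section{Inner Points and Random Weights}\label{sec:random}

We now drop the restriction to corners. If $1-\lambda$ is exponentially small, the games of Section~\ref{sec:general} remain hard.

\begin{obs}\label{obs:inner}
Take $\mathcal G_{1,r,1}$ with $\lambda=1-2^{-r-2}$. Start from $\sigma_0$ and a minimiser of $f_{\sigma_0}$. In each step, replace either the strategy or the solution, by any other, without increasing $f_\sigma(x)$. Then at least $2(2^r-1)/3$ strategies are needed to reach $\val$.
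\end{obs}

\begin{proof}
Lemma~\ref{lem:error} shows that the initial parameter is $T=2(2^r-1)$. The initial objective value is $(1-\lambda)T<1/2\le\lambda^{2r}$, so $O_\sigma(x)<1$ throughout. The minimum of $O_\sigma$ over $P$ is attained at a corner, and is therefore $0$ by Lemma~\ref{lem:integral}. Thus $I_\sigma\ne\emptyset$, and $t(x)$ is within distance $1$ of $I_\sigma$. By Lemma~\ref{lem:walls}(2), each strategy can be used on a part of $[0,T]$ of length at most $3$.
\end{proof}

The constructions so far depend on carefully chosen weights. We remove this dependence by encoding the walls in the discount factors.

\subsection{Ladders}

Fix $r\ge4$ and $M\ge1$, and put
\[
\delta=2^{-r},\qquad\varepsilon=\delta/(100r),\qquad\eta=2^{-20r},\qquad B=5\cdot4^r .
\]
The graph $\mathcal L_{r,M}$ has maximiser vertices $s$ and $g$. Their only edges are self-loops, with discount factors $1-2^r\eta$ and $1-\eta$, respectively. It also has two \emph{ladders}, indexed by $\beta\in\{0,1\}$. Each has maximiser vertices $u_1,\dots,u_r$ and minimiser vertices $v_1,\dots,v_r$, and we put $u_0=s$ and $v_0=g$.

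A \emph{route} is a path of two edges. Its middle vertex has no other edges and has the same owner as its first vertex. There are $M$ \emph{straight} routes from $u_i$ to $u_{i-1}$, and $M$ straight routes from $v_i$ to $v_{i-1}$. There is also one route from $u_i$ to $v_{i-1}$ and one from $v_i$ to $u_{i-1}$. In total, there are $2+4r(M+2)$ vertices. A strategy is \emph{straight} if it selects only straight routes.

The \emph{ideal} discount factor of an edge in ladder $\beta$ is $\frac12\exp(-2^{-i})$ if it leaves $u_i$, it is $\frac12\exp(\beta\delta/2)$ if it enters $s$, and it is $\frac12$ otherwise. We round each ideal factor to a rational with $O(r)$ bits, changing its logarithm by at most $\varepsilon$. Equal factors are rounded equally.

We call a weight function \emph{admissible} if all weights lie in $[0,1]$ and both self-loops have weight at least $\delta$. Fix any such function. Every solution $x$ then has $x(s),x(g)\ge2^{18r}$. In this section, its parameter is
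\[
t(x)=\ln\bigl(x(s)/x(g)\bigr).
\]
Note that $t(\val)\le0$. For ladder $\beta$, let $d_0=t(x)+\beta\delta/2$ and $d_i=\ln(x(u_i)/x(v_i))$ for $i\ge1$. An edge is \emph{low} at $x$ if its offset is at most $B$, and a route is low if both its edges are.

\begin{lem}\label{lem:fold}
Let $x$ be a solution at which all edges of $\sigma$ in ladder $\beta$ are low. Then all values in this ladder are positive, and the following hold for $1\le i\le r$.
\begin{enumerate}
\item The number $d_i$ differs from $|d_{i-1}|-2^{-i}$ by at most $8\varepsilon$.
\item If a straight route from $u_i$ or $v_i$ is low, then $d_{i-1}\ge-8\varepsilon$. If one of the other two routes is low, then $d_{i-1}\le8\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
All discount factors are at least $1/4$. Following $\sigma$ for at most $2r$ edges, we find that every value in the ladder is at least $2^{14r}-2rB\ge2^{13r}$. For an edge $e=(v,v')$, adding a number of absolute value at most $B+1$ to $\lambda_ex(v')$ therefore changes its logarithm by at most $\varepsilon$.

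Let $\lambda^\circ_e$ be the ideal factor of $e$. Consider $\ln x(v)-\ln\lambda^\circ_e-\ln x(v')$, negated if $v$ is a minimiser vertex. This quantity is at least $-2\varepsilon$, and it is at most $2\varepsilon$ if $e$ is low.

Put $U=\ln x(u_{i-1})$, increased by $\beta\delta/2$ if $i=1$, and $W=\ln x(v_{i-1})$. Then $U-W=d_{i-1}$. Adding the estimates along the routes gives
\[
\bigl|\ln x(u_i)+\ln4+2^{-i}-\max\{U,W\}\bigr|\le4\varepsilon,\qquad
\bigl|\ln x(v_i)+\ln4-\min\{U,W\}\bigr|\le4\varepsilon .
\]
This proves (1). The same estimates show that a low route leads to one of $U$ and $W$ that is within $8\varepsilon$ of the better one for its owner. This proves (2).
\end{proof}

Let $J_{\sigma,\beta}$ be the set of parameters of the solutions at which all edges of $\sigma$ in ladder $\beta$ are low. These solutions form a convex set, so $J_{\sigma,\beta}$ is an interval.

\begin{lem}\label{lem:short}
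The interval $J_{\sigma,\beta}\cap[0,1/3]$ has length at most $3\delta$. If $\sigma$ is straight, then $J_{\sigma,0}\subseteq(1/3,\infty)$ and $\min_Pf_\sigma\le5\cdot2^r$.
\end{lem}

\begin{proof}
Let $\kappa_i=1$ if $\sigma$ selects a straight route at $u_i$, and $\kappa_i=-1$ otherwise. By Lemma~\ref{lem:fold},
\begin{equation}\label{eq:affine}
|d_i-(\kappa_id_{i-1}-2^{-i})|\le24\varepsilon .
\end{equation}
So $d_r$ is within $24r\varepsilon$ of $\pm d_0+c$, where the sign and $c$ depend only on $\sigma$ and $\beta$. If $|d_0|\le1$, then Lemma~\ref{lem:fold}(1) and induction give $|d_i|\le2^{-i}+8i\varepsilon$. This confines $d_0$ to an interval of length $2\delta+64r\varepsilon<3\delta$.

Now let $\sigma$ be straight. Then $d_1\ge-8\varepsilon$, and~\eqref{eq:affine} gives $d_0\ge1/2-32\varepsilon>1/3$.

For the last claim, put $x(g)=\val(g)$ and $x(s)=3\val(g)$. Assign the other values from the bottom up, using best edges. This gives a solution in which every ladder vertex has a sharp edge, and the self-loop of $s$ has offset at most $3\cdot2^r$. Lemma~\ref{lem:fold} gives $d_i\ge\ln3-1-8r\varepsilon>8\varepsilon$ for all $i$, so the sharp routes are straight. Straight routes from the same vertex differ only in their weights. Hence each edge of $\sigma$ at one of the $4r$ vertices with a choice has offset at most $2$. Thus $f_\sigma(x)\le3\cdot2^r+8r\le5\cdot2^r$.
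\end{proof}

\begin{lem}\label{lem:neighbour}
If $x$ and $x'$ are $1$-close corners and $f_\sigma(x)\le B$, then $t(x),t(x')\in J_{\sigma,\beta}$ for some $\beta$.
\end{lem}

\begin{proof}
We may assume that $t(x')\ne t(x)$. Choose a ladder for which $d_0$, taken at $x$, has distance at least $\delta/4$ from $\delta\mathbb Z$. By Lemma~\ref{lem:fold}(1), every $d_i$ has distance at least $\delta/4-8r\varepsilon>8\varepsilon$ from $\delta\mathbb Z$. By Lemma~\ref{lem:fold}(2), all routes from a given vertex that are low at $x$ have the same target.

Consequently, all paths of low edges that lead from a vertex $v$ out of this ladder end at the same vertex $\mathrm{end}(v)\in\{s,g\}$, and they have the same product $\pi(v)$ of discount factors. Put $\pi(s)=\pi(g)=1$.

Let $\xi=x'-x$. Consider the undirected graph of those edges of this ladder that are sharp at both corners. On each of its components, $\xi/\pi$ and $\mathrm{end}$ are constant. Suppose that a component contains neither $s$ nor $g$. Then $\pi$, restricted to this component, is a direction that preserves all common sharp inequations and is independent of $\xi$. This contradicts $1$-closeness.

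Hence $\xi(v)=\pi(v)\xi(\mathrm{end}(v))$ throughout the ladder. Every edge of the ladder that is low at $x$ therefore has the same offset at $x'$.
\end{proof}

\subsection{Relaxed Runs}

\begin{defi}[Relaxed Run]
A \emph{relaxed run} on $\mathcal L_{r,M}$ from $\sigma_0$ is a finite sequence of pairs $(x,\sigma)$ of a solution and a strategy. It starts with the strategy $\sigma_0$, ends with the solution $\val$, and satisfies $f_\sigma(x)\le2^r\min_Pf_{\sigma_0}$ throughout. Consecutive pairs have the same strategy, the same solution, or solutions that are $1$-close corners.
\end{defi}

Every $(1,1)$-run is a relaxed run. Relaxed runs may also use inner points and increase the objective.

\begin{thm}\label{thm:random}
For every admissible weight function, every relaxed run on $\mathcal L_{r,M}$ from a straight strategy contains at least $2^r/18$ different strategies.
\end{thm}

\begin{proof}
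By Lemma~\ref{lem:short}, we have $f_\sigma(x)\le B$ throughout, and the parameter starts above $1/3$. It ends at or below $0$. In each step from a pair $(x,\sigma)$, the old and the new parameter lie in a common interval $J_{\sigma,\beta}$. This is clear for the first two kinds of step, and it is Lemma~\ref{lem:neighbour} for the third. So these intervals cover $[0,1/3]$. Each strategy has two of them, and thus covers a length of at most $6\delta$.
\end{proof}

\begin{cor}\label{cor:random}
Draw the weights of $\mathcal L_{r,M}$ independently and uniformly from $[0,1]$. With probability at least $1-2^{1-r}$, the following hold.
\begin{enumerate}
\item For $M=1$, every pivoting rule needs $2^{\Omega(n)}$ objectives from the straight strategy $\sigma_0$.
\item For $M=1$, take any polygonal path in $P$ from a minimiser of $f_{\sigma_0}$ to $\val$ on which $\min_\sigma f_\sigma(x)\le2^r\min_Pf_{\sigma_0}$. Then the path has $2^{\Omega(n)}$ segments.
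\item For $M=400r$, every pivoting rule needs $2^{\Omega(\sqrt n)}$ objectives from at least $99\%$ of all initial strategies.
\end{enumerate}
The same statements hold surely if each weight is $1/2$ plus arbitrary noise from $[-1/4,1/4]$.
\end{cor}

\begin{proof}
The weights are admissible with the stated probabilities, which gives (1). For (2), the offsets are affine along a segment. So the segment splits into at most $m$ pieces, on each of which one strategy minimises $f_\sigma(x)$. These pieces form a relaxed run. For (3), the fraction of straight strategies is at least $1-4r/(M+1)>0.99$, and $n=O(r^2)$.
\end{proof}

\section{A Matching Rule}\label{sec:upper}

We finally show that the dependence on $H$ in Theorem~\ref{thm:main} is close to the truth. Consider any game with a uniform discount factor $\lambda$. Put $D=\lfloor H\ln(2nH)\rfloor$, so that $n\lambda^{D+1}\le(1-\lambda)/2$.

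Our rule works on one vertex $v^*$ at a time. The \emph{depth} $d(v)$ is the number of $\sigma$-steps from $v$ to the first visit of $v^*$. It is $D+1$ if this number exceeds $D$ or if $v^*$ is never visited. An edge $(v,v')$ with $v\ne v^*$ \emph{blocks} at $x$ if it is sharp at $x$ and one of the following holds:
\begin{itemize}
\item $v$ and $v^*$ have the same owner, and $d(v)<\min\{d(v')+1,D+1\}$;
\item $v$ and $v^*$ have different owners, and $d(v')+1<d(v)$.
\end{itemize}

The rule first computes an optimal corner $x$ for the initial objective. While $f_\sigma(x)>0$, it performs the following \emph{phase}.
\begin{enumerate}
\item Choose a vertex $v^*$ whose edge in $\sigma$ has the largest offset. Give the edges from $v^*$ the coefficient $1/2$, and all other edges the coefficient $1$.
\item Let $x$ be a corner that minimises $f^\alpha_\sigma$.
\item If $v^*$ has a sharp edge, switch $\sigma$ to it and end the phase.
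\item Otherwise, switch $\sigma$ to one blocking edge and return to Step~2.
\end{enumerate}
The rule treats both players alike. It switches only to sharp edges, so all its steps are steps of a $(2,1)$-run.

\begin{lem}\label{lem:block}
A blocking edge exists in Step~4.
\end{lem}

\begin{proof}
By symmetry, let $v^*$ be a maximiser vertex. Define $\nu(v)=0$ for maximiser vertices of depth $D+1$, and $\nu(v)=\lambda^{d(v)}$ for all other vertices. Suppose that no edge blocks.

Consider a sharp edge $(v,v')$, and note that $v\ne v^*$. If $v$ is a maximiser vertex, then $\nu(v)=0$ or $d(v')+1\le d(v)\le D$. In both cases, $\nu(v)\le\lambda\nu(v')$. If $v$ is a minimiser vertex, then $d(v)\le d(v')+1$, so $\nu(v)\ge\lambda\nu(v')$. Hence $x-\theta\nu$ is a solution for small $\theta>0$.

In this direction, the term of $v^*$ in $f^\alpha_\sigma$ falls at rate at least $(1-\lambda)/2$. The terms of the vertices of depths $1$ to $D$ do not change. Each of the fewer than $n$ remaining terms grows at rate at most $\lambda^{D+1}$. So $f^\alpha_\sigma$ falls, which contradicts the optimality of $x$.
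\end{proof}

\begin{lem}\label{lem:phase}
With $D'=\min\{D,n\}$, a phase solves at most $\binom{n+2D'}{2D'}$ linear programs. It multiplies $f_\sigma(x)$ by at most $1-1/(2n)$.
\end{lem}

\begin{proof}
Let $L_0=\{v^*\}$ and $L_i=\{v\ne v^*\mid\sigma(v)\in L_{i-1}\}$ be the layers of depth $i\le D$. Only layers with $i\le D'$ can be non-empty. Let $L_i$ contain $A_i$ vertices of the owner of $v^*$ and $B_i$ vertices of the other player.

Consider a switch to a blocking edge $(v,v')$, and let $i=\min\{d(v),d(v')+1\}\le D$. The old and the new successor of $v$ both have depth at least $i-1$, and exactly one of them has depth $i-1$. So $L_0,\dots,L_{i-1}$ stay the same, and $L_i$ changes only by $v$. It loses $v$ if $v$ has the same owner as $v^*$, and it gains $v$ otherwise.

Thus $(B_1-A_1,\dots,B_{D'}-A_{D'})$ increases lexicographically, wherever the next linear program moves $x$. The $2D'$ numbers $A_i$ and $B_i$ sum to at most $n$, which gives the first claim.

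After Step~1, we have $f^\alpha_\sigma(x)\le(1-1/(2n))f_\sigma(x)$. The value $f^\alpha_\sigma(x)$ does not increase during the phase. At its end, the term of $v^*$ is zero, so $f^\alpha_\sigma(x)=f_\sigma(x)$.
\end{proof}

\begin{thm}\label{thm:upper}
For a uniform discount factor and every initial strategy, the rule finds $\val$ with
\[
O\bigl(mn\log(2nH)\bigr)\cdot\binom{n+2D'}{2D'}
\]
linear programs over $P$. For a fixed discount factor, this is $n^{O(\log n)}$.
\end{thm}

\begin{proof}
We bound the number of phases by eliminating edges, as in~\cite{Ye11,HMZ13}. At a solution $x$, the least offset at a vertex is its error in the equations that define $\val$. By contraction, $\|x-\val\|_\infty\le Hf_\sigma(x)$. Hence $\off(\val,e)\le3Hf_\sigma(x)$ for every $e\in\sigma$.

Let $c_j$ be the value of $f_\sigma(x)$ after phase $j$, and suppose that $c_j>0$. Let $(x,\sigma)$ be the pair just after the last linear program of this phase. Then
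\[
c_j\le f^\alpha_\sigma(x)\le f_\sigma(\val)\qquad\text{and}\qquad f_\sigma(x)\le2c_{j-1}.
\]
So $\sigma$ contains an edge $e_j$ with
\[
c_j/n\le\off(\val,e_j)\le6Hc_{j-1}.
\]
If $e_j=e_{j'}$ for $j<j'$, then Lemma~\ref{lem:phase} gives $1\le6nH(1-1/(2n))^{j'-1-j}$. Thus $j'-j\le1+2n\ln(6nH)$. There are therefore $O(mn\log(2nH))$ phases, and Lemma~\ref{lem:phase} bounds each of them.
\end{proof}

Let $S(n,H)$ be the length of a shortest $(2,1)$-run, maximised over all games with at most $n$ vertices and discount factor $1-1/H$, and over all initial strategies.

\begin{cor}\label{cor:tight}
Fix $\gamma>0$. For $n^\gamma\le H\le2^n$ and $R=\min\{n,H\ln H\}$, we have
\[
S(n,H)=(2n/R)^{\Theta(R)}\qquad\text{as }n\to\infty,
\]
where the constants depend only on $\gamma$.
\end{cor}

\begin{proof}
In this range, $D'=\Theta(R)$, and the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, take $r=\lfloor R/20\rfloor$, $h=\lfloor n/(10r)\rfloor$, $k=1$ and $\rho=2$. For large $n$, the game $\mathcal G_{h,r,1}$ has at most $n$ vertices, and
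\[
\lambda^{2r}\ge\exp(-4r/H)\ge H^{-1/5}>4/H .
\]
So Theorem~\ref{thm:main} applies, and $2h\ge2n/R$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For strategy improvement, short improving sequences exist, and the difficulty is to find them. For objective improvement, they need not exist. Neither a better pivoting rule nor looking a bounded number of basis changes ahead gives a polynomial bound. Nor does descending on the same objective through the interior. The freedom to choose coefficients matters only when it is large: with sufficiently dominant coefficients on the two self-loops, the first linear program on our games already finds the values of $s$ and $g$.

Our bounds concern specially constructed graphs, so they do not conflict with the experiments on random graphs in~\cite{DDS26}. The result for random weights also uses edge-dependent discount factors, which are not perturbed. For a uniform discount factor, variants of strategy improvement have polynomial smoothed complexity~\cite{LS26,ACL26}. We do not know whether some rule for objective improvement does too.

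Two questions remain for a fixed discount factor. Greedy algorithms are superpolynomial, but for arbitrary rules our lower bound is a polynomial of degree $\Theta(H\log H)$, while our upper bound is quasi-polynomial. It would be interesting to close this gap. It would also be interesting to know whether the upper bound can be achieved without halving a term of the objective.

\end{document}
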